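# Distributional Learning with a Teacher in Time Polynomial in the Kernel Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshinaka (2015) proved, uniformly for many formalisms, that a grammar is learnable in polynomial time with a minimally adequate teacher if each nonterminal is determined by any one of its substructures or by any one of its contexts. Grammars that need $k$ substructures or contexts were learned only in the limit, with $k$ fixed in advance and appearing in the exponent of the update time. We introduce $k$-determined grammars, which for $k=1$ are the former class. A single algorithm, which is not given $k$, learns all of them with a teacher in time polynomial in $k$ and the usual parameters. We also show that these classes form a strict hierarchy and that a natural weakening of the definition makes polynomial-time learning impossible.

## 1 Introduction

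*Distributional learning* recovers a grammar by observing which substructures fit into which contexts. Its results with a minimally adequate teacher (MAT; Angluin, 1987) come with a bound on the total running time. They cover context-deterministic context-free grammars (CFGs) (Shirakawa and Yokomori, 1993), congruential CFGs (Clark, 2010), congruential multiple CFGs (Yoshinaka and Clark, 2012) and CFGs with nonterminals of both kinds (Yoshinaka, 2012). Yoshinaka (2015, Theorems 3 and 5 and Section 6.6) lifted these results to an abstract formalism called $\Sigma$-grammars. All of them require that a single substructure or context determine a nonterminal.

The $k$-finite kernel and context properties allow $k$ substructures or contexts instead. The corresponding learners (Yoshinaka, 2015, Theorems 2 and 4) converge only in the limit, and they turn every set of at most $k$ observed substructures or contexts into a nonterminal. Later work enlarged the classes learnable in the limit (Kanazawa and Yoshinaka, 2021, 2023) and treated graph languages (Shoudai et al., 2026), with bounds on the time per update. The typed substitutable CFG classes of Kuriyama (2014) lie within the congruential family, whose decision problems were studied by Kanazawa and Kappé (2018). To our knowledge, the combined class of Yoshinaka (2012, 2015) remains the largest distributional class with a published polynomial-time MAT learner for general $\Sigma$-grammars.

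This paper extends that theorem from one substructure or context to $k$ of them, with *polynomial* dependence on $k$. For CFGs, our theorem applies in particular when each nonterminal is determined by any $k$ distinct strings it derives, or by any $k$ distinct contexts in which it occurs. The learner cannot afford to try all sets of size $k$. It instead groups substructures and contexts into large cells, most of whose members may be irrelevant, and lets the members vote. A cell is divided whenever a vote is contested. We show that after polynomially many examples, the uncontested votes of some cell describe the nonterminal exactly.

Two ingredients have precedents. Tracing a negative counterexample to a faulty rule goes back to Shapiro (1983), and our procedure adapts WitnessP and WitnessD of Yoshinaka (2015). Dividing a set until its votes are nearly unanimous resembles the construction of good sets by Malliaris and Shelah (2014).

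Sections 2–5 recall the framework and Section 6 proves the main theorem. Section 7 shows that the learner covers languages beyond any fixed level of the finite kernel and context properties. Section 8 gives an unconditional lower bound for a slightly weaker condition.

## 2 Σ-grammars

We use the framework of Yoshinaka (2015). A *signature* $\Sigma=\langle\Omega,\mathbb F,O_*\rangle$ has a set $\Omega$ of sorts, a set $\mathbb F$ of names of total many-sorted functions, and a distinguished sort $O_*$. Objects are identified with their finite codes.

A *$\Sigma$-grammar* $G=\langle N,\sigma,F,P,I\rangle$ has a finite set $N$ of nonterminals with sorts assigned by $\sigma$, a finite set $F\subseteq\mathbb F$, a set $I\subseteq N$ of initial symbols of sort $O_*$, and a finite set $P$ of well-sorted rules
$$X_0\leftarrow f\langle X_1,\dots,X_n\rangle\qquad(f\in F,\ n\ge0).$$
Applying this rule to $X_i$-derivation trees with yields $s_i$ gives an $X_0$-derivation tree with yield $f(s_1,\dots,s_n)$. The yields of $X$-derivation trees are the *$X$-substructures*, and they form the set $\mathcal S(G,X)$. An $X$-derivation tree is *complete* if $X\in I$. The language $\mathcal L(G)$ consists of the yields of complete trees.

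Removing an $X$-derivation subtree from a complete tree leaves a *derivation context*. Its yield is the function $c$ that maps the yield $s$ of an inserted subtree to the yield $c\odot s$ of the whole tree. These functions are the *$X$-contexts*, and they form the set $\mathcal C(G,X)$. Algorithms handle contexts through finite representations. The identity context of sort $O_*$ is written $\Box$. For a CFG, a context is a pair of strings and $\langle l,r\rangle\odot s=lsr$.

Let $\mathbb S$ and $\mathbb C$ be the sets of substructures and contexts of all $\Sigma$-grammars. As in Yoshinaka (2015), each of their members has a unique sort, and target grammars have no useless nonterminals.

## 3 Contexts and substructures

Fix a language $L$. A *piece* is a substructure or a context; these are the two *kinds* of pieces. A context $c$ and a substructure $s$ of the same sort are *opposite*, and we also write $s\odot c$ for $c\odot s$. Opposite pieces *accept* each other if their composition is in $L$, and *reject* each other otherwise. Two pieces of the same kind and sort are *equivalent* if they accept the same pieces.

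For sets $S\subseteq\mathbb S$ and $C\subseteq\mathbb C$ of one sort, let
$$S^\ddagger=\{c\mid c\odot S\subseteq L\},\qquad C^\dagger=\{s\mid C\odot s\subseteq L\}.$$
Define $\mu(S)=S^{\ddagger\dagger}$ and $\mu(C)=C^\dagger$. We have $S\subseteq\mu(S)$ and $\mu(S)^\ddagger=S^\ddagger$. Hence two sets $A,B$ of the same kind and sort satisfy $\mu(A)=\mu(B)$ exactly when the pieces accepting all of $A$ are those accepting all of $B$.

The following fact is a form of Lemma 1 of Yoshinaka (2015).

**Lemma 1.** *If $f(S_1,\dots,S_n)\subseteq C^\dagger$, then $f(\mu(S_1),\dots,\mu(S_n))\subseteq C^\dagger$.*

*Proof.* For $c\in C$ and $s_j\in S_j$, the context $c\odot f(\Box,s_2,\dots,s_n)$ accepts all of $S_1$, hence all of $\mu(S_1)$. So $S_1$ may be replaced by $\mu(S_1)$. Repeat for the other arguments. □

For a nonterminal $X$ of a grammar $G$ generating $L$, put $\mu(X)=\mu(\mathcal S(G,X))$. A nonempty set $A$ of pieces of one kind *determines* $X$ if $\mu(A)=\mu(X)$. If also $|A|\le k$, then $A$ is a *$k$-kernel* or a *$k$-context* of $X$, according to its kind. A grammar has the *$k$-finite kernel property* if all its nonterminals have $k$-kernels, and the *$k$-finite context property* if they all have $k$-contexts.

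## 4 Conditions on the formalism

We work under the four assumptions of Theorem 3 of Yoshinaka (2015).

**Assumption 1.** *The values $f(s_1,\dots,s_n)$ and $c\odot s$, and the sorts of pieces and functions, are computable in polynomial time.*

**Assumption 2.** *All functions have arity at most a constant $p$.*

**Assumption 3.** *From a substructure $d$ of sort $O_*$, one can compute in polynomial time sets $\mathrm{Sub}(d)\subseteq\mathbb S$, $\mathrm{Con}(d)\subseteq\mathbb C$ and $\mathrm{Fun}(d)\subseteq\mathbb F$ such that*

- *$c\odot s=d$ implies $s\in\mathrm{Sub}(d)$ and $c\in\mathrm{Con}(d)$,*
- *$c\odot f(s_1,\dots,s_n)=d$ implies $f\in\mathrm{Fun}(d)$.*

**Assumption 4.** *The value of a term built from function names and substructures has size polynomial in the size of the term.*

Yoshinaka states Assumption 4 for derivation trees and applies it, in his Lemma 6, to trees in which stored substructures have replaced some subtrees. We have stated the form in which it is applied. All four assumptions hold for CFGs with at most $p$ nonterminals on each right-hand side, and for non-deleting multiple CFGs of bounded rank and dimension.

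## 5 Learning model

A MAT for $L$ answers two kinds of queries. A *membership query* asks whether $d\in L$. An *equivalence query* presents a $\Sigma$-grammar $\hat G$, which, as in the earlier work, need not belong to the target class. If $\mathcal L(\hat G)=L$, learning ends. Otherwise the teacher returns a *positive* counterexample from $L-\mathcal L(\hat G)$ or a *negative* one from $\mathcal L(\hat G)-L$.

We write $\ell$ for the size of the largest counterexample received so far. A learner must halt against every teacher, and its time bound must hold at every moment of the run.

## 6 Learnable classes

### 6.1 $k$-determined grammars

Each nonterminal $X$ of a grammar $G$ has two *sides*, $X^\downarrow$ and $X^\uparrow$. Their sets of pieces are
$$\Pi(X^\downarrow)=\mathcal S(G,X),\qquad \Pi(X^\uparrow)=\mathcal C(G,X).$$
Cutting a complete derivation tree at a node $v$ with nonterminal $X$ gives two complementary *parts*. The subtree at $v$ is on side $X^\downarrow$, and the derivation context at $v$ is on side $X^\uparrow$. Containment of parts is defined as follows, where a node counts as its own ancestor and descendant.

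- The subtree at $v$ *contains* the subtrees at the descendants of $v$.
- The derivation context at $v$ *contains* the derivation contexts at the ancestors of $v$, and the subtrees at the nodes that are neither ancestors nor descendants of $v$.

This relation is reflexive and transitive.

Suppose that a part $\pi$ on side $\alpha$ contains a part $\pi'$ on side $\beta$. If $\pi'$ is replaced by another part on side $\beta$, with yield $a$, then the new yield of $\pi$ depends only on $a$. This gives a map $e:\Pi(\beta)\to\Pi(\alpha)$, which we call an *extension into $\alpha$*. The identity on $\Pi(\alpha)$ is an example. If $b$ and $b'$ are the yields of the complements of $\pi$ and $\pi'$, then
$$b\odot e(a)=b'\odot a\qquad\text{for all }a\in\Pi(\beta).\tag{1}$$

**Definition 1.** A side $\alpha$ of $X$ is *$k$-determining* if $\{e(a_1),\dots,e(a_k)\}$ determines $X$ whenever $e$ is an extension into $\alpha$ and $a_1,\dots,a_k$ are pairwise inequivalent pieces in its domain. A grammar is *$k$-determined* if every nonterminal has a $k$-determining side.

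The side $X^\downarrow$ is 1-determining exactly when every $X$-substructure is a 1-kernel of $X$, which is the congruential condition. The side $X^\uparrow$ is 1-determining exactly when every $X$-context is a 1-context of $X$, which is the context-deterministic condition. So the 1-determined grammars are the combined class of Yoshinaka (2015, Section 6.6).

*Example 1.* Extensions in a CFG are injective. A CFG is therefore $k$-determined if, for each $X$, either any $k$ distinct $X$-substructures determine $X$ or any $k$ distinct $X$-contexts do.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 learns the language of every $k$-determined $\Sigma$-grammar $G_*=\langle N_*,\sigma_*,F_*,P_*,I_*\rangle$ with a MAT in time polynomial in $k$, $|N_*|$, $|F_*|$ and $\ell$. The algorithm is not given $k$, and the polynomial depends only on $\Sigma$.*

The case $k=1$ gives Yoshinaka's Theorem 3 and his combined result, though with a polynomial of higher degree. For purely context-deterministic grammars, his Theorem 5 has the advantage of not needing Assumption 4.

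### 6.2 The learner

Let $L=\mathcal L(G_*)$. The run is divided into rounds $0,1,2,\dots$, each ended by a positive counterexample. If $D$ consists of the positive counterexamples received so far, put
$$K=\{\Box\}\cup\bigcup_{d\in D}\bigl(\mathrm{Sub}(d)\cup\mathrm{Con}(d)\bigr),\qquad F=\bigcup_{d\in D}\mathrm{Fun}(d).$$

For each $b\in K$, each kind and each sort, the learner forms a multiset called a *pool*. For every $a\in K$ opposite to $b$, the pool receives one copy of each piece of that kind and sort in $\mathrm{Sub}(a\odot b)\cup\mathrm{Con}(a\odot b)$. Empty pools are ignored. A pool $Q$ has the *threshold* $\lceil\sqrt{|Q|}\,\rceil$ and is kept partitioned into *cells*. Members of pools and cells are always counted with multiplicity.

A nonterminal of the conjecture is a pair $[\![A,\theta]\!]$, where $A$ is a nonempty multiset of pieces of one kind and sort, and $\theta$ is a positive integer. It has the sort of $A$. It is *primal* if $A$ consists of substructures and *dual* otherwise. Round $i$ uses three families of nonterminals.

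- *Singletons:* $[\![\{x\},1]\!]$ for each $x\in K$.
- *Cells:* $[\![A,\theta]\!]$ for each cell $A$ of a pool with threshold $\theta$.
- *Reserves:* list as $z_0,z_1,\dots$ the pieces that have occurred in pools during the run, in order of first appearance. For $1\le j\le i$, let $B_j=\{z_h\mid\text{bit $h$ of $j$ is }1\}$. Include $[\![B_j,|B_j|]\!]$ if these pieces exist and have one kind and sort.

The reserves are used only to prove that a teacher cannot prolong the run forever by giving ever larger counterexamples.

A piece $y$ opposite to the members of $A$ *passes* $[\![A,\theta]\!]$ if at least $\theta$ members accept it. It *splits* $[\![A,\theta]\!]$ if at least $\theta$ members accept it and at least $\theta$ reject it. Both conditions are tested with $|A|$ membership queries. Only cells can be split.

The grammar Full has the current nonterminals, the initial symbol $[\![\{\Box\},1]\!]$, and all well-sorted rules over these nonterminals and $F$.

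**Algorithm 1** Learning $k$-determined $\Sigma$-grammars

```
let D := ∅;
for i = 0, 1, 2, ... do
    compute K, F, the pools and the reserves;
    make each pool a single cell and let Ĝ := Full;
    repeat
        ask an equivalence query on Ĝ;
        if the answer is yes then output Ĝ and halt;
        let d be the counterexample;
        if d is negative then
            call Trace(d);
            if it returns a rule then
                delete that rule from Ĝ;
            else  (it returns a cell A and a piece y splitting A)
                divide A into the members accepting y and those rejecting y;
                let Ĝ := Full;
            end if
        end if
    until d is positive;
    add d to D;
end for
```

The procedure Trace first parses $d$. It builds a table of pairs $(Z,t)$ with $t\in\mathrm{Sub}(d)$. A pair $(Z,f(t_1,\dots,t_n))$ is entered when $\hat G$ has a rule $Z\leftarrow f\langle Z_1,\dots,Z_n\rangle$ and all $(Z_j,t_j)$ are already present. The first justification of each entry is recorded. By Assumption 3, the table eventually contains $([\![\{\Box\},1]\!],d)$.

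Trace then moves through states $(Z,t,\Gamma)$, where $(Z,t)$ is an entry and $\Gamma$ is a collection of contexts. It starts at $([\![\{\Box\},1]\!],d,\{\Box\})$. Let the current entry be justified by $Z\leftarrow f\langle Z_1,\dots,Z_n\rangle$ and $t_1,\dots,t_n$, where $Z_j=[\![A_j,\theta_j]\!]$.

1. Test $t_j$ on $Z_j$ for each dual $Z_j$. If some $t_j$ does not pass, move to $(Z_j,t_j,A_j)$.
2. Otherwise, for each primal $Z_j$, test on $Z_j$ all the contexts
$$c'=c\odot f(u_1,\dots,u_{j-1},\Box,u_{j+1},\dots,u_n),$$
where $c\in\Gamma$, $u_h=t_h$ for dual $Z_h$, and $u_h\in A_h\cup\{t_h\}$ for primal $Z_h$. If some $c'$ passes $Z_j$ and rejects $t_j$, move to $(Z_j,t_j,\{c'\})$.
3. If neither move is possible, return the rule.

Whenever a tested piece splits a cell, Trace stops at once and returns the cell and the piece.

### 6.3 Correctness and efficiency

A nonempty set $A_0$ of members of $A$ is a *core* of $Z=[\![A,\theta]\!]$ if every opposite piece $y$ that does not split $Z$ satisfies
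$$y\text{ passes }Z\iff y\text{ accepts all of }A_0 .$$
We then say that $Z$ *can mean* $\mu(A_0)$. A singleton or reserve has its whole set as a core. A rule $Z_0\leftarrow f\langle Z_1,\dots,Z_n\rangle$ is *correct* if there are sets $M_0,\dots,M_n$ such that each $Z_j$ can mean $M_j$ and $f(M_1,\dots,M_n)\subseteq M_0$.

**Lemma 2.** *Trace never returns a correct rule. It runs in time polynomial in the sizes of $d$ and $\hat G$, where the latter includes the pieces in the nonterminals.*

*Proof.* Every state $(Z,t,\Gamma)$ satisfies the following invariant. If $Z$ is dual, then $\Gamma$ consists of its members and $t$ does not pass $Z$. If $Z$ is primal, then $\Gamma=\{c\}$, where $c$ rejects $t$ and passes $Z$ without splitting it.

Suppose that a correct rule is returned in this state. Fix cores and sets $M_0,\dots,M_n$ that witness its correctness. Some $c\in\Gamma$ accepts all of $M_0$ and rejects $t$. Indeed, if $Z$ is dual we take a member of the core that rejects $t$. If $Z$ is primal, the given context accepts the core and hence $M_0$.

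Step 1 produced neither a move nor a split, so $t_j\in M_j$ for every dual $Z_j$. Start with $u_j=t_j$ for all $j$, so that
$$c\odot f(u_1,\dots,u_n)\notin L,\tag{2}$$
and visit the primal positions in order. At position $j$, the context $c'$ obtained by replacing $u_j$ with $\Box$ rejects $t_j$ by (2). It was tested in Step 2 and caused no move, so it does not pass $Z_j$. It therefore rejects a member of the core of $Z_j$. Let $u_j$ be that member; this preserves (2). At the end $u_j\in M_j$ for all $j$. Thus $f(u_1,\dots,u_n)\in M_0$, which contradicts (2).

By Assumptions 1–3, the table is built in polynomial time. Each move leads to an earlier entry, so there are polynomially many moves. By Assumption 2, each state requires polynomially many tests. We store a context $c'$ as a member of a dual nonterminal followed by a list of frames $f(u_1,\dots,\Box,\dots,u_n)$. A move adds at most one frame, whose arguments come from $\mathrm{Sub}(d)$ or from nonterminals of $\hat G$. A membership query is therefore formed by evaluating a term of polynomial size and applying one stored context. This takes polynomial time by Assumptions 1 and 4. □

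The conjecture is reset to Full whenever its nonterminals change. By Lemma 2, it always contains every correct rule over the current nonterminals and $F$.

The next lemma is what keeps $k$ out of the exponent.

**Lemma 3.** *Let $Q$ be a pool with threshold $\theta$. Its cells are divided fewer than $\theta$ times in a round. Suppose that $Q$ has a submultiset $T$ with $|T|\ge k(\theta+1)$, any $k$ members of which determine $X\in N_*$. Then at every moment of the round, some cell of $Q$ can mean $\mu(X)$.*

*Proof.* After the first division, every cell has at least $\theta$ members. So there are at most $|Q|/\theta\le\theta$ cells, which proves the first claim.

All choices of $k$ members of $T$ have the same value under $\mu$. Hence a piece that accepts $k$ members of $T$ accepts all of $T$. When a cell is divided, either all its members from $T$ go to the accepting cell, or all but at most $k-1$ go to the rejecting cell. Consequently some current cell $A$ contains at least
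$$k(\theta+1)-(k-1)\theta=\theta+k$$
members of $T$. Let $A_0$ be the set of these members. A piece accepts all of $A_0$ exactly when it accepts any given $k$ of the members, so $\mu(A_0)=\mu(X)$.

If $y$ accepts all of $A_0$, it passes $[\![A,\theta]\!]$. Otherwise it accepts fewer than $k$ members of $T$, so more than $\theta$ members of $A$ reject it. In that case it cannot pass without splitting the cell. Thus $A_0$ is a core. □

For the analysis, fix a complete derivation tree $\tau_d$ of $G_*$ for every $d\in L$. A pair of sides $(\beta,\alpha)$ *occurs* in $\tau_d$ if some part on side $\alpha$ contains a part on side $\beta$. The pair is *seen* if it occurs in $\tau_d$ for some $d\in D$.

**Lemma 4.** *Let $\alpha$ be a $k$-determining side of $X$ and let $(\beta,\alpha)$ be seen. If $K\cap\Pi(\beta)$ contains $m$ pairwise inequivalent pieces, then some pool has a submultiset of size $m$, any $k$ members of which determine $X$.*

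*Proof.* Take an occurrence of the pair in some $\tau_d$ with $d\in D$, and let $e$ and $b'$ be as in (1). Then $b'\in K$. For each of the $m$ pieces $a$, equation (1) and Assumption 3 put $e(a)$ in $\mathrm{Sub}(a\odot b')\cup\mathrm{Con}(a\odot b')$. So each $a$ contributes its own copy of $e(a)$ to the pool of $b'$ with the kind and sort of $\alpha$. Definition 1 applies to any $k$ of these copies. □

**Lemma 5.** *Let $\mathcal R$ be a set of sides of $G_*$ with the following property.*

$(*)$ *If $\beta\in\mathcal R$, the pair $(\beta,\alpha)$ is seen, and $\alpha$ is a $k$-determining side of $X$, then some nonterminal of $\hat G$ can mean $\mu(X)$.*

*Then every $d\in L-\mathcal L(\hat G)$ satisfies at least one of the following:*

1. *$\tau_d$ uses a function outside $F$;*
2. *a pair that is not seen occurs in $\tau_d$;*
3. *$\tau_d$ has a part on a side $\beta\notin\mathcal R$ whose yield is equivalent to no member of $K\cap\Pi(\beta)$.*

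*Proof.* Suppose that $d\in L$ satisfies none of the three conditions. We show that $d\in\mathcal L(\hat G)$ by relabeling $\tau_d$ with nonterminals of $\hat G$. For a node $v$, let $X_v$ be its nonterminal, and let $s_v$ and $c_v$ be the yields of its subtree and derivation context.

Call a part *poor* if it contains no part on a side in $\mathcal R$. Every part contained in a poor part is poor. Since condition 3 fails, the yield of a poor part is equivalent to a member of $K$.

Let $v_0$ be a deepest node whose derivation context is poor, or the root if there is none. We distinguish three types of nodes.

(a) *Nodes $v$ on the path from the root to $v_0$.* Label the root with the initial symbol. Any other such node has a poor derivation context, and we label it with the singleton of a context equivalent to $c_v$. In both cases the label can mean $\{c_v\}^\dagger$.

(b) *Nodes $v$ off this path whose subtrees are poor.* Label $v$ with the singleton of a substructure equivalent to $s_v$. It can mean $\mu(\{s_v\})$. Every node that is neither an ancestor nor a descendant of $v_0$ has this type.

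(c) *The remaining nodes $v$.* These lie strictly below $v_0$, so neither part at $v$ is poor. One of the two parts is on a $k$-determining side $\alpha$ of $X_v$, and it contains a part on a side $\beta\in\mathcal R$. Since condition 2 fails, $(\beta,\alpha)$ is seen. By $(*)$, we may label $v$ with a nonterminal that can mean $\mu(X_v)$.

We check that the resulting rule at each node $v$ is correct. Let $f$ be its function and $w_1,\dots,w_n$ its children.

If $v$ has type (b), so do its children. We have $f(s_{w_1},\dots,s_{w_n})=s_v\in\mu(\{s_v\})$, and Lemma 1 gives correctness.

If $v\ne v_0$ has type (a), then one child $w_j$ has type (a) and the others have type (b). The equation $c_{w_j}=c_v\odot f(s_{w_1},\dots,\Box,\dots,s_{w_n})$ gives
$$f(s_{w_1},\dots,\{c_{w_j}\}^\dagger,\dots,s_{w_n})\subseteq\{c_v\}^\dagger,$$
and Lemma 1 again gives correctness.

If $v=v_0$ or $v$ has type (c), then its children have type (b) or (c). The meaning chosen for each $w_j$ is thus contained in $\mu(X_{w_j})$, while the meaning chosen for $v$ contains $\mu(X_v)$. Lemma 1, applied to the rule of $G_*$ at $v$, gives $f(\mu(X_{w_1}),\dots,\mu(X_{w_n}))\subseteq\mu(X_v)$.

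Since condition 1 fails, all these correct rules belong to $\hat G$. Hence $d\in\mathcal L(\hat G)$. □

*Proof of Theorem 1.* Consider a moment at which $R\ge1$ positive counterexamples have been received. By Assumptions 1 and 3, there is a number $q$, polynomial in $\ell$, such that in every round so far $|K|\le qR$ and each composition $a\odot b$ contributes at most $q$ pieces to the pools of $b$. Every pool then has at most $q^2R$ members and a threshold of at most $\lceil q\sqrt R\,\rceil$. Put
$$m=k\bigl(\lceil q\sqrt R\,\rceil+1\bigr).$$

In each of these rounds, let $\mathcal R$ consist of the sides $\beta$ for which $K\cap\Pi(\beta)$ meets at least $m$ equivalence classes. Lemmas 3 and 4 give $(*)$, so Lemma 5 applies to each of the $R$ counterexamples.

Adding $d$ to $D$ puts the functions of $\tau_d$ into $F$, makes its pairs seen, and puts the yields of its parts into $K$. Hence condition 1 holds for at most $|F_*|$ counterexamples, condition 2 for at most $4|N_*|^2$, and condition 3 for at most $2|N_*|m$. Therefore
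$$R\le|F_*|+4|N_*|^2+2k|N_*|\bigl(q\sqrt R+2\bigr).$$
Since $R\le x+y\sqrt R$ implies $R\le2x+y^2$, we obtain
$$R=O\bigl(|F_*|+k^2q^2|N_*|^2\bigr).$$

It follows that the pools and the nonterminals have polynomial total size; there are at most $R$ reserves. By Assumption 2, Full also has polynomial size. Each round has polynomially many divisions by Lemma 3, and every negative counterexample that causes no division deletes a rule. So each round has polynomially many equivalence queries. Lemma 2 now gives the time bound. The same argument shows that every round is finite.

It remains to prove that the algorithm halts. Suppose that there are infinitely many rounds. This time let $\mathcal R$ consist of the sides $\beta$ for which $K\cap\Pi(\beta)$ eventually meets at least $k$ classes. Consider a pair $(\beta,\alpha)$ that is eventually seen, with $\beta\in\mathcal R$ and $\alpha$ a $k$-determining side of $X$. By Lemma 4, some set of pieces from one pool determines $X$. This set is $B_j$ for some $j$, so it is a reserve in all sufficiently late rounds.

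There are finitely many pairs, so $(*)$ holds from some round on. For this $\mathcal R$, each condition of Lemma 5 can hold for only finitely many counterexamples. This is a contradiction. □

## 7 Comparing learnable classes

We first show that Theorem 1 is stronger than the case $k=1$ at the level of languages. The same examples escape any fixed level of the finite kernel and context properties, even when the two are combined.

**Theorem 2.** *For every $m\ge1$ there is a language $L_m$, over a fixed alphabet, that has an $(m+1)$-determined linear CFG with $O(m)$ rules. Every CFG for $L_m$ has a nonterminal with no $m$-kernel, no $m$-context and no $m$-determining side.*

*Proof.* Let $W_n$ be the set of words over $\{0,1\}$ that have at most $m$ ones and whose $(n+1)$-th letter is $1$. Let $L_m=E_1\cup E_2\cup E_3$, where
$$
\begin{aligned}
E_1&=\{{\triangleright}a^n\#0^n\mid n\ge0\},\\
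E_2&=\{x^{\mathrm{rev}}{\triangleright}a^n\#0^i\mid n,i\ge0,\ x\in W_n\},\\
E_3&=\{{\triangleright}a^n\natural x\mid n\ge0,\ x\in W_n\}.
\end{aligned}
$$
Our grammar has nonterminals $S$ and $X$, together with $U_j,U'_j$ for $0\le j<m$ and $V_j,V'_j$ for $1\le j\le m$. The index counts the ones generated. The initial symbols are $S$ and all $V_j,V'_j$. The rules, for all indices in range, are
$$
\begin{gathered}
S\to{\triangleright}X,\qquad X\to aX0\mid\#,\\
U_0\to{\triangleright},\qquad U_j\to0U_ja,\qquad U_{j+1}\to1U_ja,\\
V_{j+1}\to1U_j\#,\qquad V_j\to0V_j\mid V_j0,\qquad V_{j+1}\to1V_j,\\
U'_0\to\natural,\qquad U'_j\to aU'_j0,\qquad U'_{j+1}\to aU'_j1,\\
V'_{j+1}\to{\triangleright}U'_j1,\qquad V'_j\to V'_j0,\qquad V'_{j+1}\to V'_j1.
\end{gathered}
$$
Every string of an indexed nonterminal accepts exactly the contexts in the following table, where $x$ ranges over binary words with at most $m-j$ ones. The one exception is the string ${\triangleright}$ of $U_0$, which accepts further contexts as well.

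| Nonterminal | Contexts |
|---|---|
| $U_j$ | $\langle x^{\mathrm{rev}},a^n\#0^i\rangle$ with $x\in W_n$ |
| $V_j$ | $\langle x,0^i\rangle$ |
| $U'_j$ | $\langle{\triangleright}a^n,x\rangle$ with $x\in W_n$ |
| $V'_j$ | $\langle\varepsilon,x\rangle$ |

Each of these nonterminals is thus determined by any two of its strings. Now consider a context that accepts a string of $X$ or $S$. If the resulting word is in $E_1$, the context accepts all strings of that nonterminal. Otherwise the context fixes the word $x$ in the definition of $E_2$, and it accepts at most $m$ of them. By Example 1, the grammar is $(m+1)$-determined.

Let $G$ be any CFG for $L_m$, and pump a derivation of a long word of $E_1$. The pumped factors contain neither ${\triangleright}$ nor $\#$, so all pumped words lie in $E_1$. We obtain a nonterminal $Y$ and integers $\lambda\ge1$ and $i,j,i',j'\ge0$ such that, for all $t\ge0$,
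$$s_t=a^{i+\lambda t}\#0^{j+\lambda t}\in\mathcal S(G,Y),\qquad c_t=\langle{\triangleright}a^{i'+\lambda t},0^{j'+\lambda t}\rangle\in\mathcal C(G,Y).$$
We claim that no nonempty set $A$ of at most $m$ pieces of one kind satisfies
$$\mathcal S(G,Y)\subseteq\mu(A)\subseteq\mathcal C(G,Y)^\dagger.\tag{3}$$

Suppose that such an $A$ consists of strings. Each of them accepts all $c_t$. A string containing $\natural$ accepts at most $m$ of the $c_t$, so $A\subseteq a^*\#0^*$. Choose a word $x$ that lies in $W_n$ whenever $n$ is the number of $a$'s in a member of $A$. The context $\langle x^{\mathrm{rev}}{\triangleright},\varepsilon\rangle$ accepts all of $A$, hence all of $\mu(A)$. It accepts at most $m$ of the $s_t$, contradicting (3).

Suppose that $A$ consists of contexts. Each of them accepts all $s_t$, so it has the form $\langle{\triangleright}a^n,0^{n'}\rangle$. Choose $x$ in $W_n$ for all these $n$. Then $\natural x\in\mu(A)$, but $\natural x$ accepts at most $m$ of the $c_t$. This again contradicts (3) and proves the claim.

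A set that determines $Y$ satisfies (3), so $Y$ has no $m$-kernel or $m$-context. Finally, suppose that a side $\alpha$ of $Y$ is $m$-determining. Then $\Pi(\alpha)$ meets fewer than $m$ classes, since $m$ inequivalent members would determine $Y$. For a set $A$ of representatives, $\mu(A)$ is $\mu(Y)$ or $\mathcal C(G,Y)^\dagger$. So $A$ satisfies (3), which is impossible. □

Algorithm 1 therefore learns all the languages $L_m$ in time polynomial in $m$ and $\ell$. The earlier MAT theorems cover none of them, and the limit theorems of Yoshinaka (2015) cover $L_m$ only with a parameter larger than $m$ in the exponent.

Unions give further examples. Two substructures *share a context in* a language if some context takes both into it. The language is *substitutable* if any two such substructures are equivalent with respect to it (Clark and Eyraud, 2007).

**Proposition 1.** *Let $G_1,\dots,G_m$ generate substitutable languages with union $L$. Suppose that substructures sharing a context in each of two of these languages are equivalent with respect to $L$. Then the disjoint union of the grammars is $m$-determined.*

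*Proof.* Let $X$ be a nonterminal of $G_i$ and $e$ an extension into $X^\downarrow$. Let $a_1,\dots,a_m$ be pairwise inequivalent members of its domain. They are derived from one nonterminal of $G_i$, so they share a context in $\mathcal L(G_i)$.

Suppose that $c$ accepts every $e(a_h)$. The map $a\mapsto c\odot e(a)$ is a context. By hypothesis, for each $j\ne i$ it takes at most one $a_h$ into $\mathcal L(G_j)$. Hence $c\odot e(a_h)\in\mathcal L(G_i)$ for some $h$. All $X$-substructures share a context in $\mathcal L(G_i)$, so substitutability implies that $c$ accepts them all. Thus $\{e(a_1),\dots,e(a_m)\}$ determines $X$. □

*Example 2.* For $m=2$ the hypothesis on shared contexts always holds. For every $m$, it holds for the languages $\{w\in\{a,b\}^*\mid |w|_a=j|w|_b\}$ with $1\le j\le m$. Indeed, strings that share a context in each of two of them have the same letter counts.

## 8 A weaker condition

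One might try to simplify Definition 1 by using only identity extensions. The condition would then say that any $k$ inequivalent pieces on one side determine the nonterminal. Theorem 1 fails for this condition already at $k=2$.

**Theorem 3.** *There is a signature $\Sigma$ satisfying Assumptions 1–4 with the following property. For each $r\ge1$ there is a family of $\Sigma$-grammars with $O(r)$ rules in which any two inequivalent $X$-substructures determine $X$, for every $X$. Using counterexamples of size $O(r^2)$, a teacher can force any deterministic MAT learner for this family to ask at least $2^r-1$ queries or to present a conjecture with at least $2^r$ nonterminals.*

*Proof.* The signature has a sort $B$ of bit strings, generated from the empty string by appending bits. A *letter* is either a triple $(i,u,v)$ with $i\in\{0,1\}$ and distinct $u,v\in B$, which is *marked* with $i$, or a triple $(*,u,u)$, which is *blank*. The sort $O_*$ consists of finite sequences of letters. A sequence is *mixed* if it has both a marked and a blank letter. The remaining functions are these:

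- a constant for the empty sequence;
- $g_i(z,u,v)$ for $i\in\{0,1\}$, which appends to the sequence $z$ the letter $(i,u,v)$ if $u\ne v$, and the letter $(*,u,u)$ if $u=v$;
- $h:B\to O_*$, which maps the binary code of a mixed sequence to that sequence, and any other string $x$ to the mixed sequence $(*,x,x)(0,x,x0)$.

Assumptions 1, 2 and 4 are immediate. Every context has one of the forms
$$\Box z',\qquad g_i(z,\Box y,v)z',\qquad g_i(z,u,\Box y)z',\qquad h(\Box y)z',$$
and every sequence has at most two preimages under $h$. A decomposition of $d$ is therefore specified by a position in $d$, a bounded choice of form, mark and preimage, and a cut in one bit string. This gives Assumption 3.

For $w\in\{0,1\}^r$, let $L_w$ contain all sequences except those consisting of exactly $r$ marked letters whose marks spell a word other than $w$. Take a deterministic finite automaton with $O(r)$ states for $\{w\}\cup\{x\mid |x|\ne r\}$, with transition function $\delta$ and start state $q_0$. The grammar for $L_w$ has a nonterminal $U$ deriving all bit strings, a rule deriving the empty sequence from $X_{q_0}$, and the rules
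$$S\leftarrow h\langle U\rangle,\qquad X_{\delta(q,i)}\leftarrow g_i\langle X_q,U,U\rangle.$$
Its initial symbols are $S$ and the $X_q$ with $q$ accepting.

A sequence with a blank letter accepts every context of sort $O_*$. The sequences without blank letters derived from one $X_q$ are all equivalent. So $S$ and each $X_q$ derive at most two classes and have the required property.

A context of sort $B$ of the form $h(\Box y)z'$ accepts every string. Any other context of sort $B$ turns at most one string into a blank letter, accepts that string, and treats all other strings alike. If it accepts two strings, it therefore accepts all. So $U$ has the required property too.

The teacher uses an elimination strategy in the manner of Angluin (1988), with all $w$ as initial candidates. It answers a membership query positively unless the sequence consists of $r$ marked letters. In that case it answers negatively and discards the word spelled by the marks.

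Given a conjecture $H$ with fewer than $2^r$ nonterminals, the teacher picks $u\in\{0,1\}^r$ such that no nonterminal of sort $B$ derives $u$ as its only string of length $r$. If $(*,u,u)^r\notin\mathcal L(H)$, it returns this sequence, which lies in every $L_w$.

Otherwise, take a derivation of $(*,u,u)^r$ in $H$. It cannot use $h$, so it has $r$ applications of $g_0$ or $g_1$, each with bit-string arguments $u,u$. In each application, replace the first $u$ by another string of length $r$ derived from the same nonterminal. This gives a sequence of $r$ marked letters in $\mathcal L(H)$. The teacher returns it as a negative counterexample and discards the word that it spells.

Each answer discards at most one candidate and is truthful for all the others. After $2^r-1$ queries, some candidate is still consistent with every answer, and no conjecture has been accepted. □

The grammars in this proof have the 2-finite kernel property. Hence Assumptions 1–4 do not allow the limit theorem for that property to be strengthened to a polynomial-time MAT theorem. The signature was designed for this purpose, and we do not know whether identity extensions suffice for ordinary CFGs.
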